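# The Speed of Bayesian Learning by Patient Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan showed that Bayesian learning by myopic players converges exponentially to a regular Nash equilibrium. This paper studies the rate when the players discount the future by a factor $\delta\in(0,1)$. In any finite game with independent types of bounded support and density, the error of mixed expectations cannot be of smaller order than $\delta^t$. Here the error is a conditional mean that counts both the distance from equilibrium and discounted future revisions. For two-player priors supported sufficiently near a completely mixed zero-sum game, expectations almost surely converge exponentially in every Bayesian Nash equilibrium. If, in addition, each player has two strategies and the priors have bounded densities, the exponent is exactly the least of $\log(1/\delta)$ and the entropies of the two equilibrium strategies, provided $\delta$ is not a root of a polynomial with coefficients $0,\pm1$. In an example with one-sided uncertainty, the exponent is $\log(1/\delta)$ times the dimension of a Bernoulli convolution, and is discontinuous in $\delta$.

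## 1. Introduction

In the learning process of Jordan (1991), each player knows only his own payoff function and plays a myopic best reply to the current expectations, which are revised by Bayes' rule. Jordan (1992) proved that, for sufficiently uniform priors, expectations which converge to a regular Nash equilibrium do so exponentially. His proof rests on a kind of bisection: each observed strategy cuts away a fixed fraction of the types that remain possible. He concluded that deductive reasoning can make learning much faster than statistical inference does.

A player capable of such reasoning can also foresee that his choice will move his opponents' expectations. The question of this paper is how fast learning proceeds when he takes this into account. The answer is that the discount factor $\delta$ imposes a speed limit.

Theorem 3.2 applies to every finite game and every Bayesian Nash equilibrium of its repetition, when types are independent with bounded support and density. While expectations remain mixed, their conditional mean error, including discounted future revisions, is at least of order $\delta^t$ in probability.

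Our main result, Theorem 3.4, shows that exponential convergence survives. It concerns two-player priors supported within a distance of order $(1-\delta)^2$ of a zero-sum game whose unique equilibrium is completely mixed. In every Bayesian Nash equilibrium, expectations almost surely converge exponentially to the equilibrium $\sigma^\circ$ of the true game. For $2\times2$ games and bounded densities, the exponent is

$$\min\{H(\sigma_1^\circ),\ H(\sigma_2^\circ),\ \log(1/\delta)\},$$

where $H$ is entropy, unless $\delta$ is a root of a polynomial with coefficients $0,\pm1$. Thus patience has no effect up to a threshold, beyond which it alone determines the rate. In larger games of this class, again with bounded densities, the exponent is $\log(1/\delta)$ whenever $\delta$ is rational and exceeds an explicit threshold.

The arithmetic condition reflects a real feature of the model. In an example with one-sided uncertainty, every equilibrium has exponent $\log(1/\delta)$ if $\delta\ge1/2$ is rational, but a strictly smaller exponent if $1/\delta$ is the golden ratio.

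For patient players, Jordan (1995) proved that expectations approach the Nash equilibria of the repeated game, without a rate. Sandroni and Smorodinsky (1999) obtained a rate of $t^{-1/2}$, with density one, under the absolute continuity hypothesis of Kalai and Lehrer (1993). Foster and Young (2001) used nearly zero-sum games to show that players may fail to predict the behavior of an opponent's actual type. This is compatible with the convergence of expectations, and Proposition 2.4 uses their idea of comparing payoffs with security levels. I know of no earlier determination of the exponent for patient players.

Several other ideas are borrowed. That foresight obstructs the separation of types is the ratchet effect of Laffont and Tirole (1988). Convexity of a player's value in his type is standard (Rochet (1987)). The monotone matching of types with total trades appears in Kyle (1985), and its optimal transport form in De Meyer (2010) and Gensbittel (2015). The dimension theorems we use are due to Hochman (2014), Varjú (2019), Rapaport and Varjú (2024), and Shmerkin (2019).

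Unlike Jordan's theorem, our convergence results hold almost surely rather than for every game. Outside the nearly zero-sum class, where patient play need not approach a one-period equilibrium at all, we prove only Theorem 3.2.

Section 2 defines the learning process and the nearly zero-sum games. Section 3 states and proves the results, using lemmas collected in an appendix.

## 2. Patient Players and Nearly Zero-Sum Games

**2.1 Definitions:** There are $n$ players with finite strategy sets $S_p$, and $S=\prod_pS_p$. The type of player $p$ is a payoff function $\pi_p\in\mathbb R^S$, extended multilinearly to mixed strategies. Types are independent, with priors $\mu_p$ of bounded support. Let $N(\pi)$ be the set of Nash equilibria of $\pi=(\pi_p)_p$. We use the maximum norm for payoff functions, and the $\ell^1$ norm for mixed strategies, profiles, and their differences.

The game is played in periods $t=0,1,\dots$, and the history $s^t=(s_0,\dots,s_{t-1})$ is public. Let $\mathcal H$ be the set of finite histories, with concatenation written $hg$. Fix $0<\delta<1$. A *$\delta$-Bayesian strategy process* ($\delta$-BSP) is the distribution $\varphi$ of types and play in a Bayesian Nash equilibrium of the repeated game with payoffs $\sum_t\delta^t\pi_p(s_t)$. Jordan's process corresponds to $\delta=0$.

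Let $\sigma_p(h)$ be the distribution of player $p$'s next strategy after $h$, averaged over the posterior on his type. The *expectations* in period $t$ are $\sigma_t=(\sigma_{pt})_p=(\sigma_p(s^t))_p$.

**2.2 Remarks:** A $\delta$-BSP exists (Milgrom and Weber (1985); Jordan (1995)). Posteriors remain independent across players. Hence player $p$, whatever his type and plan, faces opponents who act as if they used the behavior strategies $\sigma_q(\cdot)$. Here $\sigma_q(h)$ is determined whenever $q$'s own past choices have positive probability, and may be defined arbitrarily elsewhere.

The value of this decision problem is defined for every $\pi_p\in\mathbb R^S$, is convex in $\pi_p$, and satisfies

$$V_p(\pi_p,h)=\max_{i\in S_p}\sum_{s_{-p}}\sigma_{-p}(s_{-p}\mid h)\,\big[\pi_p(i,s_{-p})+\delta V_p(\pi_p,h(i,s_{-p}))\big].\tag{1}$$

With probability one, each strategy played attains this maximum, and $V_p(\pi_p,s^t)$ is the player's expected continuation payoff.

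**2.3 Definitions:** Let $n=2$, $S_1=S_2=\{1,\dots,L\}$ with $L\ge2$, and $s_t=(i_t,j_t)$. Write each payoff function as a matrix whose rows are the player's own strategies. Fix an $L\times L$ matrix $A$ of rank $L-1$ and a completely mixed profile $\sigma^*$ with $\sigma_1^*A=0$ and $A\sigma_2^*=0$. Matching pennies and rock-paper-scissors are examples. Let

$$G_\eta=\{(\pi_1,\pi_2):\|\pi_1-A\|\le\eta,\ \|\pi_2+A^{\top}\|\le\eta\}.$$

Let $Z=\{z\in\mathbb R^L:\sum_iz_i=0\}$, which has dimension $d=L-1$. For nonzero $z\in Z$ we have $Az\ne0$ and $\sigma_1^*Az=0$. So there is $c>0$ such that

$$\max_i(Az)_i\ge c\|z\|\qquad(z\in Z),\tag{2}$$

and likewise for $-A^\top$. Let $2\kappa$ be the smallest coordinate of $\sigma^*$, and put $\eta'=4\eta/c(1-\delta)$. We call $\eta$ *small* if

$$\eta\le c/4,\qquad \eta'\le\kappa,\qquad \eta'\|A\|+2\eta\le c(1-\delta)/2 .$$

These inequalities hold whenever $\eta\le c_A(1-\delta)^2$, for a constant $c_A>0$ depending only on $A$.

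**2.4 Proposition:** *Let $\eta$ be small.*

*i) If $\pi\in G_\eta$ and $z\in Z$, then $\max_i(\pi_pz)_i-\min_i(\pi_pz)_i\ge c\|z\|/2$.*

*ii) Each $\pi\in G_\eta$ has a unique Nash equilibrium $\sigma^\circ$, and it is completely mixed. The strategy $\sigma_2^\circ$ is a continuous function of $\pi_1$ alone, and $\sigma^\circ_1$ of $\pi_2$ alone.*

*iii) In any $\delta$-BSP for a prior supported on $G_\eta$, every history $h$ has positive probability, and $\|\sigma(h)-\sigma^*\|\le\eta'$. In particular every coordinate of $\sigma(h)$ is at least $\kappa$.*

**Proof:** Assertion (i) follows from (2), since $\min_i(Az)_i\le0$.

Suppose that $h$ has positive probability. Player 1 can choose a best reply for $A$ at $h$ and use $\sigma_1^*$ afterward. Therefore

$$V_1(\pi_1,h)\ge c\|\sigma_2(h)-\sigma_2^*\|-\eta/(1-\delta),$$

and similarly for player 2. The two continuation payoffs sum to at most $2\eta/(1-\delta)$. This gives the bound in (iii), and induction on the length of $h$ completes the proof of (iii).

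The same argument for one period shows that every Nash equilibrium is completely mixed. Thus $\pi_1\sigma_2^\circ$ has equal coordinates. By (i), this linear system determines $\sigma_2^\circ$ uniquely and continuously. The case of $\sigma_1^\circ$ is symmetric. ∎

## 3. The Main Result

**3.1 Definitions:** For any number of players, the *mean error* in period $t$ is

$$e_t=E\Big[\operatorname{dist}(\sigma_t,N(\pi))+\sum_{u\ge1}\delta^u\|\sigma_{t+u}-\sigma_t\|\ \Big|\ s^t\Big].$$

For $\gamma>0$, a mixed strategy is *$\gamma$-mixed* if some pure strategy has probability in $[\gamma,1-\gamma]$. The letter $K$ denotes constants whose value may change from line to line.

**3.2 Theorem:** *Suppose that $\mu_p$ has a bounded density, and let $\gamma>0$. There is a constant $K$ such that for every $\delta$-BSP, every $t$, and every $\varepsilon>0$,*

$$\varphi\big(\sigma_{pt}\text{ is $\gamma$-mixed and }e_t\le\varepsilon\delta^t\big)\le K\varepsilon .$$

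**Proof:** It suffices to fix $i\in S_p$ and bound the probability of the event $B$ that $\sigma_{pt}(i)\in[\gamma,1-\gamma]$ and $e_t\le\varepsilon\delta^t$. Let $\chi\in\mathbb R^S$ be the indicator of $\{s_p=i\}$. For $0<r\le1$, define

$$D(\pi_p,h)=V_p(\pi_p+r\chi,h)+V_p(\pi_p-r\chi,h)-2V_p(\pi_p,h)\ge0 .$$

Apply (1) to the three types, using the strategy actually played by $\pi_p$. The current payoffs cancel, and we obtain $D(\pi_p,s^t)\ge\delta E[D(\pi_p,s^{t+1})\mid\pi_p,s^t]$.

The function $\theta\mapsto V_p(\pi_p+\theta\chi,\emptyset)$ is convex with slopes in $[0,1/(1-\delta)]$. Its second difference with step $r$ therefore has integral at most $r^2/(1-\delta)$ over $\theta\in\mathbb R$. Since $\mu_p$ has bounded support and density, Fubini's theorem gives

$$\delta^tE\,D(\pi_p,s^t)\le E\,D(\pi_p,\emptyset)\le K_1r^2.\tag{3}$$

Now fix $h=s^t$ with $x=\sigma_{pt}(i)\in[\gamma,1-\gamma]$. Put

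$$m=\max_j\pi_p(j,\sigma_{-pt}),\qquad g=m-\pi_p(\sigma_t),\qquad \Delta=E\Big[\sum_{u\ge1}\delta^u\|\sigma_{t+u}-\sigma_t\|\ \Big|\ h\Big].$$

Then $0\le g\le K\operatorname{dist}(\sigma_t,N(\pi))$. Let type $\pi_p+r\chi$ play $i$ now, and let type $\pi_p-r\chi$ play $\sigma_{pt}$ conditioned on avoiding $i$. Let both follow $\sigma_p(\cdot)$ afterward.

Their current payoffs are at least $m-g/\gamma+r$ and $m-g/\gamma$, respectively. Each plan induces the distribution of play $\varphi(\cdot\mid h)$ conditioned on an event of probability at least $\gamma$. So their later payoffs are within $K\Delta$ of $(m-g\pm rx)\delta/(1-\delta)$. Adding,

$$V_p(\pi_p+r\chi,h)+V_p(\pi_p-r\chi,h)\ge\frac{2m}{1-\delta}+r-K(g+\Delta).$$

On the other hand, the expected payoff of $\pi_p$ in period $t+u$, given $s^{t+u}$, is at most $m+K\|\sigma_{t+u}-\sigma_t\|$. Hence $E[V_p(\pi_p,h)\mid h]\le E[m\mid h]/(1-\delta)+K\Delta$. It follows that

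$$E[D(\pi_p,h)\mid h]\ge r-K_2e_t.\tag{4}$$

We may assume $2K_2\varepsilon\le1$, since otherwise the assertion is trivial. Take $r=2K_2\varepsilon\delta^t$. Then (3) and (4) give $\delta^t(r/2)\varphi(B)\le K_1r^2$, so $\varphi(B)\le4K_1K_2\varepsilon$. ∎

**3.3 Definitions:** Return to the setting of 2.3. For a completely mixed strategy $a$, let $H(a)=-\sum_ia_i\log a_i$. Let $\nu_a$ be the distribution on $Z$ of

$$Y=\sum_{t\ge0}\delta^t(\mathbf e_{i_t}-a),$$

where the $i_t$ are independent with distribution $a$ and $\mathbf e_i$ is the $i$th unit vector. For $L=2$ this is, up to an affine map, the *Bernoulli convolution* with ratio $\delta$ and weights $a$. By Feng and Hu (2009), as $r\to0$ the ratio $\log\nu_a(B(y,r))/\log r$ converges for $\nu_a$-almost every $y$ to a constant, written $\dim\nu_a$.

The *exponents* of a $\delta$-BSP are

$$\rho_p=\liminf_{t\to\infty}-\frac1t\log\|\sigma_{-pt}-\sigma^\circ_{-p}\|,\qquad\rho=\min\{\rho_1,\rho_2\}.$$

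Thus $\rho$ is the supremum of the numbers $r$ for which $\|\sigma_t-\sigma^\circ\|=O(e^{-rt})$.

Call $\delta$ *separated* if there is $\beta>0$ such that, for infinitely many $m$, every nonzero polynomial of degree less than $m$ with coefficients $0,\pm1$ has absolute value at least $\beta^m$ at $\delta$. Every rational $\delta\in(0,1)$ is separated, and so is every $\delta$ outside a set of Hausdorff dimension zero (Hochman (2014, Theorem 1.8)).

**3.4 Theorem:** *Let $\eta$ be small, and let $\varphi$ be a $\delta$-BSP for independent priors supported on $G_\eta$. With probability one:*

*i) for each $p$, $\rho_p>0$ and $\rho_p\ge(\dim\nu_{\sigma_p^\circ}-L+2)\log(1/\delta)$;*

*ii) if both priors have bounded densities, then*

$$\rho\le\min\Big\{\log\frac1\delta,\ \frac{H(\sigma_1^\circ)}{L-1},\ \frac{H(\sigma_2^\circ)}{L-1}\Big\}.$$

**3.5 Corollary:** *Under the hypotheses of Theorem 3.4, including bounded densities, the following hold with probability one.*

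*i) If $L=2$ and $\delta$ is not a root of a nonzero polynomial with coefficients $0,\pm1$, then $\rho=\min\{H(\sigma_1^\circ),H(\sigma_2^\circ),\log(1/\delta)\}$.*

*ii) For any $L$, if $\delta$ is separated, then $\rho=\log(1/\delta)$ on the event that $\delta\ge1-2\max_i\sigma_p^\circ(i)\,\min_i\sigma_p^\circ(i)$ for both $p$.*

**3.6 Proposition:** *Let the strategies be $i,j\in\{-1,1\}$. Let player 2 have the known payoff $-ij$, and let player 1 have the payoff $ij+\theta i$, where $\theta$ is uniform on $[-\eta,\eta]$ and $\eta>0$ is small for $A=(ij)_{i,j}$. Let $\nu$ be the distribution of $\sum_t\pm\delta^t$ with independent fair signs. Then in every $\delta$-BSP,*

$$\rho=\rho_1=\dim\nu\cdot\log(1/\delta)\quad\text{with probability one.}$$

**3.7 Remarks:** This example displays the mechanism. Player 1's payoff is $\theta Y$, with $Y=\sum_t\delta^ti_t$, plus a term that does not involve $\theta$. So higher types choose higher values of $Y$.

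Under Jordan's bisection, a type just above the median plays $+,-,-,\dots$, and a type just below it plays $-,+,+,\dots$. These sequences are in the right order only if $\delta\le1/2$. For larger $\delta$, the sets of types choosing the two strategies must overlap. The first $t$ choices then locate $Y$ only within an interval of length proportional to $\delta^t$, and the remaining uncertainty about $\theta$ is proportional to the $\nu$-measure of that interval.

For rational $\delta\ge1/2$ we have $\dim\nu=1$ (Hochman (2014)). If $1/\delta\in(1,2)$ is a Pisot number, then $\dim\nu<1$ (Garsia (1963); Alexander and Yorke (1984)). For example, if $1/\delta$ is the golden ratio, the blocks $+--$ and $-++$ have the same discounted sum, and $\dim\nu\approx0.9957$ (Alexander and Zagier (1991)). The exponent in Proposition 3.6 is therefore a discontinuous function of $\delta$.

In the general case both players are learning, and neither plays an independent sequence. The proof magnifies the process at late dates and shows that every limit has the structure of the example.

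**Proof of Theorem 3.4:** By symmetry we may concentrate on player 1. Write $\xi=\sigma_2^\circ$, a function of $\pi_1$. Let $w(h)$ be the diameter of the support of the distribution of $\xi$ given $h$. The sequence $w_t=w(s^t)$ is nonincreasing. Put $\lambda_1=\liminf(-t^{-1}\log w_t)$.

Given a history $h$, a mixed strategy $v$, and $\ell>0$, set

$$q(g)=\sigma_2(hg),\qquad z(g)=\frac{\sigma_2(hg)-v}{\ell},\qquad\zeta=\frac{\xi-v}{\ell}.$$

Let $P$ be the distribution, given $h$, of $\pi_1$, $\zeta$, and the subsequent play. Since $\pi_1\xi$ has equal coordinates, the expected current payoff of strategy $i$ at $hg$ is $\ell\,(\pi_1(z(g)-\zeta))_i$ plus a number depending only on $\pi_1$. By 2.2 and 2.4, $(q,z,P)$ is therefore a *market* in the sense of A.1. Denote it by $M(h,v,\ell)$. Lemma A.3 gives, almost surely,

$$\|\sigma_2(s^tg)-\xi\|\le Kw_t\qquad\text{for all }t\text{ and all }g\in\mathcal H.\tag{5}$$

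When $w_t>0$, let $M_t=M(s^t,v_t,w_t)$, where $v_t$ is a point in the support of $\xi$ given $s^t$. These markets have $\|\zeta\|\le1$, and are uniformly bounded by Lemma A.3.

Fix a history $g_0$ of length $L$ in which player 1 uses every strategy. After any history it occurs with probability at least $\gamma=\kappa^{2L}$.

*Step 1: In the limit, play is independent of $\pi_1$.* This is a simple form of the merging argument of Blackwell and Dubins (1962). For continuous $f$, the martingale $X_t=E[f(\pi_1)\mid s^t]$ is bounded, so $\sum_tE(X_{t+k}-X_t)^2<\infty$ for each $k$. Hence $E[(X_{t+k}-X_t)^2\mid s^t]\to0$ almost surely. Each continuation of length $k$ has probability at least $\kappa^{2k}$, so

$$E[f(\pi_1)\mid s^tg]-E[f(\pi_1)\mid s^t]\to0\qquad\text{for every }g .$$

Use a countable dense set of functions $f$. Then along almost every path, $\pi$ is independent of the play in any limit of markets $M(s^t,\cdot,\cdot)$ with $t\to\infty$.

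*Step 2: Expectations converge.* Consider any subsequential limit of $M(s^t,\sigma_2^*,1)$. In it, $\zeta$ is a function of $\pi$. Condition on $\pi$, as Step 1 and Lemma A.2(c) permit. Lemma A.3 then gives $\zeta=z(\emptyset)$. Since $z$ is not random, $\zeta$ is constant in the limit market.

Lemma A.5 now shows that $w(s^tg_0)\to0$. Almost surely $g_0$ occurs infinitely often, so $w_t\to0$. By (5) and its counterpart for player 2, $\sigma(s^tg)\to\sigma^\circ$ for every $g$. Together with Step 1, this shows that every subsequential limit of $M_t$ is *stationary* with frequencies $\sigma_1^\circ$, in the sense of A.1.

*Step 3: Lower bounds on $\lambda_1$.* We may assume $w_t>0$ for all $t$, since otherwise $\lambda_1=\infty$. Suppose that $T,k,\theta,\varepsilon$ satisfy the hypothesis of Lemma A.8 for $a=\sigma_1^\circ$, and that $K_*\theta<1$. Every subsequence of $M_t$ has a convergent subsequence, so that lemma gives

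$$\liminf_t\ \varphi(w_{t+T+k}\le K_*\theta w_t\mid s^t)\ge1-2\varepsilon .$$

Divide time into blocks of length $T+k$, and apply the strong law for bounded martingale differences, simultaneously for all $T$, $k$, and rational $\theta$. The blocks in which $w_t$ contracts by the factor $K_*\theta$ have lower density at least $1-2\varepsilon$. Therefore

$$\lambda_1\ge(1-2\varepsilon)\,\frac{\log(1/K_*\theta)}{T+k}.\tag{6}$$

By Lemma A.7(a), the hypothesis can be met with $\varepsilon=1/4$ and some $\theta<1/K_*$. Hence $\lambda_1>0$.

If $0<\alpha<\dim\nu_a-d+1$, Lemma A.7(b) allows us to take $\theta$ of order $\delta^{\alpha T}$ for all large $T$, with $\varepsilon$ and $k$ fixed. Letting $T\to\infty$ and then $\varepsilon\to0$ in (6) gives $\lambda_1\ge\alpha\log(1/\delta)$. Since (5) implies $\rho_1\ge\lambda_1$, this proves (i).

*Step 4: $\rho_1=\lambda_1$.* Fix rational numbers $C>0$ and $0<r'<r$. Let $F$ be the set of paths on which $\|\sigma_{2t}-\lim_u\sigma_{2u}\|\le Ce^{-rt}$ for all $t$. It suffices to show that $\lambda_1\ge r'$ almost surely on $F$.

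By Lévy's zero-one law, $\varphi(F\mid s^t)\to1$ almost surely on $F$. Since $\lim_u\sigma_{2u}=\xi$, the posterior probability that $\|\xi-\sigma_{2t}\|\le Ce^{-rt}$ then tends to one. So along the times with $w_t\ge e^{-r't}$, every limit of $M_t$ has constant $\zeta$. By Lemma A.5, $w(s^tg_0)/w_t\to0$ along these times.

Choose $\theta\in(0,1)$ with $\theta^\gamma\le e^{-r'L}$, and divide time into blocks of length $L$. From some block $m_0$ onward, if block $m$ equals $g_0$ and $w_{mL}\ge e^{-r'mL}$, then $w_{(m+1)L}\le\theta w_{mL}$. By the martingale strong law, the number of occurrences of $g_0$ between blocks $m'$ and $m$ is at least $\gamma(m-m')-o(m)$, uniformly in $m'\le m$.

Let $m'$ be the last index in $[m_0,m]$ with $w_{m'L}<e^{-r'm'L}$, or $m_0$ if there is none. Then, with a constant $C'$ depending on the path,

$$w_{mL}\le C'e^{-r'm'L}\,\theta^{\gamma(m-m')-o(m)}\le e^{-r'mL+o(m)} .$$

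Hence $\lambda_1\ge r'$.

*Step 5: Upper bounds.* Assume bounded densities, and let $\bar w_t$ be the larger of the two players' diameters. By (5), $e_t\le K\bar w_t$. Expectations are always $\kappa$-mixed. Theorem 3.2 with $\varepsilon=t^{-2}$ and the Borel–Cantelli lemma therefore give $\bar w_t\ge\delta^t/Kt^2$ for all large $t$. By Step 4, $\rho=\min\{\lambda_1,\lambda_2\}\le\log(1/\delta)$.

For the entropy bound, note that $\|x-\xi\|\le\varepsilon$ forces the coordinates of $\pi_1x$ to lie within $K\varepsilon$ of each other. So $\mu_1(\|x-\xi\|\le\varepsilon)\le K\varepsilon^d$, uniformly over mixed strategies $x$. Fix rational numbers $0<\beta<dr$, and let $B_t$ be the event that

$$\prod_{u<t}\sigma_{1u}(i_u)\ge e^{-\beta t}\quad\text{and}\quad\|\sigma_{2t}-\xi\|\le e^{-rt}.$$

For a history $h$ of length $t$ and a set $X$ of types, we have $\varphi(h,\ \pi_1\in X)\le\mu_1(X)\prod_{u<t}\sigma_{2u}(j_u)$, while $\varphi(h)=\prod_{u<t}\sigma_{1u}(i_u)\sigma_{2u}(j_u)$. Summing over $h$ gives $\varphi(B_t)\le Ke^{(\beta-dr)t}$. So almost surely only finitely many $B_t$ occur.

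By Step 2 and the martingale strong law, $-t^{-1}\sum_{u<t}\log\sigma_{1u}(i_u)\to H(\sigma_1^\circ)$. Thus $H(\sigma_1^\circ)<\beta<dr$ implies $\rho_1\le r$, which proves $\rho_1\le H(\sigma_1^\circ)/d$. ∎

**Proof of Corollary 3.5:** Suppose $L=2$ and $\delta$ is not a root of a polynomial of the stated kind. Then for all weights $a$,

$$\dim\nu_a=\min\{1,\ H(a)/\log(1/\delta)\}.$$

This is due to Hochman (2014) for algebraic $\delta$ and to Varjú (2019) for transcendental $\delta$; for general weights see Rapaport and Varjú (2024, Section 1 and Appendix A). The bounds of Theorem 3.4 then coincide, which proves (i). In case (ii), Lemma A.9 gives $\dim\nu_{\sigma_p^\circ}=L-1$ for both $p$, and again the bounds coincide. ∎

**Proof of Proposition 3.6:** Player 2's type is known, so the counterpart of (5) gives $\sigma_1(h)=(\frac12,\frac12)$ for all $h$. Thus $\rho_2=\infty$, and each $i_t$ is a fair sign independent of $s^t$.

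Take any joint distribution of $\theta$ and $Y=\sum_t\delta^ti_t$ with the same marginals as in equilibrium. Player 1 can realize it by drawing $Y$ given $\theta$, and then drawing his entire sequence of signs given $Y$. This leaves the distribution of play unchanged, and so changes only the term $E[\theta Y]$ in his expected payoff. The equilibrium therefore maximizes $E[\theta Y]$ among all such joint distributions. Since $\nu$ has no atoms, the maximizer is unique:

$$\theta=\eta\big(2\nu((-\infty,Y])-1\big)\quad\text{almost surely.}$$

Given $s^t$, the support of $Y$ spans the interval $I_t$ with center $\sum_{u<t}\delta^ui_u$ and radius $\delta^t/(1-\delta)$. Hence $w_t=2\eta\,\nu(I_t)$.

If both signs occur among $i_t,\dots,i_{t+m}$, then $I_t\supset B(Y,\delta^{t+m})$. Almost surely this holds with $m=O(\log t)$. Also $I_t\subset B(Y,2\delta^t/(1-\delta))$. It follows that $\lambda_1=\dim\nu\cdot\log(1/\delta)$, and Step 4 gives $\rho_1=\lambda_1$. ∎

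## Appendix

This appendix studies a population of types who choose among $L$ actions at history-dependent prices. In the application, the prices are player 2's expected strategies and $\zeta$ is his equilibrium strategy, both recentered and magnified. The notation of 2.3 is in force, $\eta$ is small, and $\bar A=\|A\|+\eta$. Except in A.7 and A.9, constants depend only on $A$, $\eta$, and $\delta$.

**A.1 Definitions:** A *market* is a triple $(q,z,P)$. The function $q$ assigns a mixed strategy to each history, and $z:\mathcal H\to Z$ is bounded. The measure $P$ is a distribution of $(\pi,\zeta,s^\infty)$, where $\|\pi-A\|\le\eta$ and $\zeta$ lies in a bounded subset of $Z$. We require:

i) given $(\pi,\zeta,s^t,i_t)$, the variable $j_t$ has distribution $q(s^t)$;

ii) for every $h$, $\|q(h)-\sigma_2^*\|\le\eta'$ and $\|P(i_t=\cdot\mid s^t=h)-\sigma_1^*\|\le\eta'$;

iii) among the distributions satisfying (i) with the same marginal on $(\pi,\zeta)$, $P$ maximizes the expectation of
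$$U=\sum_t\delta^t\big(\pi(z(s^t)-\zeta)\big)_{i_t}.$$

Let $W(\pi,\zeta,h)$ be the value at $h$ of the dynamic program in (iii). Given (i), condition (iii) is equivalent to $EU=EW(\pi,\zeta,\emptyset)$. It implies that almost surely every action chosen is optimal.

Let $w(h)$ be the diameter of the support of $\zeta$ given $h$. A history is *complete* if every $i\in\{1,\dots,L\}$ occurs in it as some $i_t$.

A market is *stationary with frequencies $a$* if $q$ is a constant $b$, the $s_t$ are independent with distribution $a\times b$, and $\pi$ is independent of $s^\infty$.

A sequence of markets is *uniformly bounded* if the functions $z$ and the variables $\zeta$ have a common bound. Such a sequence *converges* if $q$ and $z$ converge pointwise and $P$ converges weakly.

**A.2 Lemma:**

*a) Conditioning a market on a history, and restarting the clock, gives a market.*

*b) Every uniformly bounded sequence of markets has a subsequence that converges to a market.*

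*c) If $\pi$ is independent of $s^\infty$, then conditioning on $\pi$ gives a market for almost every $\pi$.*

**Proof:** Assertion (a) is the principle of optimality.

In (b), a convergent subsequence exists by compactness. Condition (i) says that, for continuous $f$,

$$E[f(\pi,\zeta);\,s^{t+1}=h(i,j)]=q_j(h)\,E[f(\pi,\zeta);\,s^t=h,\ i_t=i].$$

This passes to the limit. So does (ii), since each history of length $t$ has probability at least $\kappa^{2t}$. Because of discounting, the continuous functions $U$ and $W(\cdot,\cdot,\emptyset)$ converge uniformly on bounded sets of types. Hence the equality $EU=EW$ also passes to the limit.

In (c), condition (i) and the identity $E[U\mid\pi,\zeta]=W(\pi,\zeta,\emptyset)$ survive conditioning on $\pi$. Condition (ii) holds by independence. ∎

**A.3 Lemma:** *If $v\in Z$ and $\|\zeta-v\|\le\ell$ almost surely, then $\|z(h)-v\|\le K\ell$ for every $h$.*

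**Proof:** Translating $z$ and $\zeta$, we may take $v=0$. Let $m=\sup_h\|z(h)\|$. Each current payoff differs from $(Az(h))_i$ by at most $\varepsilon=\eta m+\bar A\ell$.

A type can maximize $(Az(h))_i$ at $h$ and use $\sigma_1^*$ afterward. So by (2),

$$W(\pi,\zeta,h)\ge c\|z(h)\|-\varepsilon/(1-\delta).$$

By A.1(ii) and $\sigma_1^*A=0$, we have $E[(Az(s^t))_{i_t}\mid s^t]\le\eta'\|A\|m$. Therefore

$$E[W(\pi,\zeta,h)\mid h]\le(\eta'\|A\|m+\varepsilon)/(1-\delta).$$

Combining the two bounds and taking the supremum over $h$,

$$c(1-\delta)m\le(\eta'\|A\|+2\eta)m+2\bar A\ell .$$

Since $\eta$ is small, $m\le4\bar A\ell/c(1-\delta)$. ∎

**A.4 Lemma:** *For $v\in Z$, let $R(h,v)=\sum_{u\ge0}\delta^u\max_{g\in S^u}\|z(hg)-v\|$. If $g$ is complete, then $w(hg)\le K\max_{g'}R(hg',v)$, where $g'$ ranges over the initial segments of $g$, including the empty one.*

**Proof:** Take $v=0$, and let $m=\max_i(-\pi\zeta)_i$. At any history $h'$, repeating a maximizing action yields at least $m/(1-\delta)-\bar AR(h',0)$. A plan that begins with $i$ yields at most $(-\pi\zeta)_i+\delta m/(1-\delta)+\bar AR(h',0)$. So if $i$ is optimal at $h'$, then

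$$m-(-\pi\zeta)_i\le2\bar AR(h',0).$$

Given $hg$, almost every type has found each $i$ optimal at some $hg'$. Proposition 2.4(i) now gives $\|\zeta\|\le(4\bar A/c)\max_{g'}R(hg',0)$. ∎

**A.5 Lemma:** *Suppose that markets $M^{(m)}$ converge to a market in which $\zeta$ is constant. Then $w^{(m)}(g)\to0$ for every complete $g$.*

**Proof:** If the constant is $v$, Lemma A.3 shows that $z\equiv v$ in the limit. By dominated convergence, $R^{(m)}(h,v)\to0$ for each $h$. Apply Lemma A.4. ∎

**A.6 Lemma:** *Consider a stationary market with frequencies $a$, in which $\pi$ is constant and $\|\zeta\|\le1$. Define $Y$ as in 3.3, and let $\Lambda\zeta$ be the orthogonal projection of $-\pi\zeta$ on $Z$. There is a convex function $\psi$ on $Z$, with Lipschitz constant at most $K$, such that $\Lambda\zeta\in\partial\psi(Y)$ almost surely.*

**Proof:** The payoff $U$ is the sum of $Y\cdot\Lambda\zeta$, a function of $s^\infty$ alone, and a function of $\zeta$ alone.

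Take any joint distribution of $(\zeta,Y)$ with the same marginals as under $P$. Draw the sequence $(i_t)$ from its conditional distribution given $Y$. Draw the $j_t$ independently of everything else, with distribution $b$. The result satisfies A.1(i) and preserves the marginals of $\zeta$ and of $s^\infty$. Hence $P$ maximizes $E[Y\cdot\Lambda\zeta]$ among all such joint distributions.

By the Knott–Smith criterion (Villani (2003, Theorem 2.12)), a coupling of two compactly supported measures that maximizes the expected inner product is concentrated on the graph of the subdifferential of a convex function. Replace that function by the supremum of its affine supports with slopes of length at most $\operatorname{ess\,sup}|\Lambda\zeta|$. This gives the Lipschitz bound and preserves the subgradient relation. ∎

**A.7 Lemma:** *Identify $Z$ with Euclidean space $\mathbb R^d$, and let $\nu=\nu_a$. For convex $\psi$, let $\omega_\psi(y,r)$ be the diameter of $\bigcup_{|y'-y|\le r}\partial\psi(y')$. Put*

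$$\Omega_a(r,\theta)=\sup_\psi\ \nu\{y:\omega_\psi(y,r)>\theta\},$$

*where $\psi$ ranges over the convex functions with Lipschitz constant at most one. As $r\to0$:*

*a) $\Omega_a(r,\theta)\to0$ for every $\theta>0$;*

*b) $\Omega_a(r,r^\alpha)\to0$ whenever $0<\alpha<\dim\nu-d+1$.*

**Proof:** (a) We first show that every convex $\psi$ is differentiable $\nu$-almost everywhere. The support of $\nu$ is compact and lies in no hyperplane. So for some $\gamma>0$, every slab of thickness $\gamma$ has measure at most $1-\gamma$. Choose $\varepsilon>0$ with $2\varepsilon\operatorname{diam}(\operatorname{supp}\nu)\le\gamma$.

For rational vectors $v\ne v'$, let $B$ be the closed set of points $y$ at which $\partial\psi(y)$ meets both closed balls of radius $\varepsilon|v-v'|$ about $v$ and $v'$. These countably many sets cover the points of nondifferentiability. Monotonicity of $\partial\psi$ gives

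$$|(v-v')\cdot(y-y')|\le2\varepsilon|v-v'|\,|y-y'|\qquad(y,y'\in B).\tag{7}$$

Suppose $\nu(B)>0$. By Lévy's zero-one law, there are values of $i_0,\dots,i_{T-1}$ given which $Y\in B$ has probability greater than $1-\gamma$. Given these values, $Y=y_0+\delta^TY'$ with $Y'$ distributed as $\nu$. So the set $\delta^{-T}(B-y_0)\cap\operatorname{supp}\nu$ has measure greater than $1-\gamma$. By (7) it lies in a slab of thickness $\gamma$, a contradiction.

Now let $r_m\to0$, and let $\psi_m$ be any admissible functions, normalized by $\psi_m(0)=0$. A subsequence converges locally uniformly to a convex function $\psi$. Limits of subgradients of $\psi_m$, at points tending to $y$, are subgradients of $\psi$ at $y$. Hence $\omega_{\psi_m}(y,r_m)\to0$ along the subsequence wherever $\psi$ is differentiable, and (a) follows by dominated convergence.

(b) Tile $\mathbb R^d$ by cubes of side $r$ centered at the points $x\in r\mathbb Z^d$. Let $u_1,\dots,u_d$ be the coordinate vectors, let $R=4dr$, and put

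$$D(x)=\sum_k\big[\psi(x+Ru_k)+\psi(x-Ru_k)-2\psi(x)\big].$$

Subtract from $\psi$ an affine support at $x$. The resulting function lies between $0$ and $D(x)$ on the convex hull of the points $x\pm Ru_k$, which contains $B(x,4\sqrt d\,r)$. Its subgradients on $B(x,2\sqrt d\,r)$ therefore have length at most $D(x)/2\sqrt d\,r$. So $\omega_\psi(y,r)\le D(x)/r$ for every $y$ in the cube centered at $x$.

Along a lattice line in direction $u_k$, the $k$th terms of $D$ are nonnegative and telescope to at most $8dR$. Only $O(r^{1-d})$ such lines pass through cubes meeting $\operatorname{supp}\nu$. Thus the sum of $D(x)/r$ over these cubes is $O(r^{1-d})$. Consequently the points of $\operatorname{supp}\nu$ with $\omega_\psi(y,r)>r^\alpha$ are covered by $O(r^{1-d-\alpha})$ cubes, uniformly in $\psi$.

Choose $\beta$ with $d-1+\alpha<\beta<\dim\nu$, and let $F_r=\{y:\nu(B(y,\sqrt d\,r))\le r^\beta\}$. Then $\nu(F_r)\to1$, and each cube meeting $F_r$ has measure at most $r^\beta$. Therefore

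$$\Omega_a(r,r^\alpha)\le1-\nu(F_r)+O(r^{\beta+1-d-\alpha})\to0 .\qquad∎$$

**A.8 Lemma:** *There is a constant $K_*$ with the following property. Let markets $M^{(m)}$ with $\|\zeta\|\le1$ converge to a stationary market with frequencies $a$. Put $r_T=\delta^T\operatorname{diam}(\operatorname{supp}\nu_a)$. Suppose that $\theta>0$ and*

$$\Omega_a(r_T,\theta)\le\varepsilon,\qquad L(1-\kappa)^k\le\varepsilon .$$

*Then $\liminf_mP^{(m)}\big(w^{(m)}(s^{T+k})\le K_*\theta\big)\ge1-2\varepsilon$.*

**Proof:** In the limit market, condition on a value of $\pi$ for which Lemma A.2(c) applies. This changes neither $z$ nor the distribution of play. Let $\psi$ be given by Lemma A.6, with Lipschitz constant at most $K_0$.

Call $h\in S^T$ *good* if some $y$ in the support of $Y$ given $h$ satisfies $\omega_\psi(y,r_T)\le K_0\theta$. The good histories have probability at least $1-\varepsilon$.

Given $h$, the support of $Y$ has diameter $r_T$. So if $h$ is good, $\Lambda\zeta$ lies almost surely in a set of diameter at most $K_0\theta$. By Proposition 2.4(i), $\Lambda^{-1}$ is bounded uniformly in $\pi$. Hence $\zeta$ lies within $K\theta$ of some point $v_h$. Applying Lemma A.3 to the continuation market at $h$ gives

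$$\|z(hg)-v_h\|\le K\theta\qquad\text{for all }g .$$

This conclusion concerns only the limiting prices. By dominated convergence, $\limsup_mR^{(m)}(hg,v_h)\le K\theta/(1-\delta)$ for each $g$. So by Lemma A.4 there is a constant $K_*$ such that, for large $m$, $w^{(m)}(hg)\le K_*\theta$ for all good $h$ and all complete $g\in S^k$. The limiting probability of these finitely many histories $hg$ is at least $1-2\varepsilon$. ∎

**A.9 Lemma:** *If $\delta$ is separated and $\delta\ge1-2\max_ia_i\,\min_ia_i$, then $\dim\nu_a=d$.*

**Proof:** Assume that $a_L$ is the largest weight. After an affine change of coordinates, $Y_k=\sum_t\delta^t\mathbf 1\{i_t=k\}$ for $k\le d$. For each $k\le d$, choose $b_k$ with $b_k(1-b_k)=a_ka_L$. Let $\mu^k$ be the distribution of $\sum_t\delta^t\epsilon_t$, where the $\epsilon_t\in\{0,1\}$ are independent with mean $b_k$.

Setting $x_L=0$, the Fourier transform satisfies

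$$|\hat\nu_a(x)|^2=\prod_t\Big[1-4\sum_{k<l}a_ka_l\sin^2\frac{\delta^t(x_k-x_l)}2\Big]\le\prod_t\prod_{k\le d}\Big[1-4a_ka_L\sin^2\frac{\delta^tx_k}2\Big]=\prod_{k\le d}|\hat\mu^k(x_k)|^2 .$$

Integrate against the centered Gaussian distribution with covariance $r^{-2}I$. If $Y,Y'$ are independent with distribution $\nu_a$, and $X_k,X_k'$ are independent with distribution $\mu^k$, we obtain

$$E\,e^{-|Y-Y'|^2/2r^2}\le\prod_{k\le d}E\,e^{-(X_k-X_k')^2/2r^2}.\tag{8}$$

Shmerkin (2019, Theorem 6.6) proved that, for separated $\delta$, the sum of $\mu^k(J)^2$ over dyadic intervals $J$ of length $r$ is at most $r^{\tau-o(1)}$, where

$$\tau=\min\Big\{1,\ \frac{\log(b_k^2+(1-b_k)^2)}{\log\delta}\Big\}.$$

Here $b_k^2+(1-b_k)^2=1-2a_ka_L\le\delta$, so $\tau=1$. By the Cauchy–Schwarz inequality, each factor on the right of (8) is at most a constant multiple of the corresponding sum. Hence

$$\int\nu_a(B(y,r))\,d\nu_a(y)\le r^{d-o(1)}.$$

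Markov's inequality and the Borel–Cantelli lemma, along dyadic values of $r$, give $\dim\nu_a\ge d$. The reverse inequality holds for every measure on $\mathbb R^d$. ∎
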